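# The Price of Communication Restrictions in Finite-Horizon Multi-Agent Collision Avoidance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents with independent stochastic dynamics that must reach individual targets by a deadline without colliding. Each agent spends at most $T$ steps in shared cells, and at every step all but $r$ of the agents may communicate. We show that, in the worst case, this restriction reduces the optimal success probability by a factor $\exp(\Theta(rT\ln(eN/r)))$, whatever the size of the environment. The guarantee is achieved by policies of zero communication cost in the sense of Soudijani and Dimitrova. These policies are positional if each agent's state records the time and its own visits to shared cells. The matching lower bound holds even with unlimited memory and shared randomness. We also show that insisting on an action policy that is optimal under full communication, and executing it by imaginary play, can lose a factor $N^{(1-o(1))rT}$ for fixed $N$ and growing $T$. When $r\ge N/2$, this exponent exceeds the optimal worst-case exponent by a factor of order $\ln N$.

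## 1 Introduction

Robots that share a workspace use communication to stay out of each other's way. When bandwidth is scarce, some of them must act without knowing the states of the others. [Soudijani and Dimitrova, 2025] model this by allowing only $K$ of $N$ agents to exchange local states at each step. They introduce an entropy-based cost for the dependencies that this exchange does not cover, and minimize it over the action policies that are optimal under full communication.

In one of their navigation benchmarks, they report that cost zero requires lowering the demanded success probability from $0.958$ to $0.92$. This raises the question of how far it may have to be lowered, by their method or by any other. For arbitrary reach-avoid objectives there is no limit, since one agent may have to guess the state of another. For collision avoidance, we show that the answer depends only on $N$, the number $r=N-K$ of agents left out, and the number $T$ of steps an agent spends in shared cells.

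Our results concern finite-horizon games with independent transitions and individual targets. Let $v^*$ be the optimal success probability under full communication.

1. Every such game has a zero-cost pair of policies with success probability at least $v^*\big(r/(e^{17}N)\big)^{rT}$. The pair is positional when agents record the time and their own visits. Without any communication, the team thus loses only a constant factor per visit to a shared cell, however large it is.
2. No protocol improves this exponent by more than a constant factor in the worst case. Its leading term $rT\ln(N/r)$ is exact as $N/r\to\infty$.
3. The synthesis problem of Soudijani and Dimitrova does not attain this guarantee. For fixed $N$ and growing $T$, there are games in which every optimal action policy has cost $(1-o(1))rT\ln N$ and succeeds with probability $N^{-(1-o(1))rT}$ under their execution model.

The main difficulty is to obtain $\ln(N/r)$ rather than $\ln N$ in the first result. Splitting a team into two halves that do not communicate costs a constant per visit, so repeated halving costs about $\ln N$ per visit. We show that a small amount of conditioning, spread over all scales, makes the costs of the successive halvings summable.

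**Related work.** The closest works are [Soudijani and Dimitrova, 2025] and [Karabag et al., 2022], which introduced imaginary play. Both relate the performance of a given policy to its information cost. Neither determines the worst-case loss of the best policy, and we do not use their performance bounds. [DeWeese and Qu, 2024] bound the additive loss of agents that coordinate within a visibility radius. [Adalat et al., 2026] compute the communication needed for safety in a given model.

Suppose that each of $N$ agents takes one of $N$ cells once, and that $v^*=1$. The marginals of an optimal policy then form a doubly stochastic matrix. Sampling from them independently succeeds with probability equal to its permanent, which is at least $N!/N^N$ [Egorychev, 1981; Falikman, 1981]. Our first result is an analogue of this bound for paths and stochastic dynamics. Our third shows that sampling from the marginals no longer suffices.

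We use random colorings as in [Alon et al., 1995]. Reducing correlations by conditioning on a random number of variables is due to [Montanari, 2008] and [Raghavendra and Tan, 2012]; see also [Austin, 2020]. The new step is to apply this at all scales at once, to the unions of the paths of groups of agents. Our examples use the random graphs of $d$-ary cuckoo hashing [Fotakis et al., 2005] and the hashing argument of [Coppersmith and Winograd, 1990].

## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$. All logarithms are natural.

### Entropy and Divergence

We denote entropy by $H$, mutual information by $I$, and Kullback–Leibler divergence by $\mathrm{KL}$. The binary entropy function satisfies $h(x)\le x\ln(e/x)$. For a distribution $\nu$, we write $\nu_X$ for the law of $X$, and $\nu_{X|w}$ for its law given $W=w$.

We use the chain rule, the data-processing inequality and the joint convexity of $\mathrm{KL}$ [Cover and Thomas, 2006], together with the identities

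$$\mathrm{KL}(\nu_{X,X'}\|Q\otimes Q')=I(X;X')+\mathrm{KL}(\nu_X\|Q)+\mathrm{KL}(\nu_{X'}\|Q'),\tag{1}$$

$$\sum_w\nu(w)\,\mathrm{KL}(\nu_{X|w}\|Q)=\mathrm{KL}(\nu_X\|Q)+I(X;W).\tag{2}$$

If $\nu(E)=1$, then

$$\mathrm{KL}(\nu\|Q)\ge\ln(1/Q(E)),\quad\text{with equality for }\nu=Q(\cdot\mid E).\tag{3}$$

### Cooperative Markov Games

We recall the model of [Soudijani and Dimitrova, 2025]. Agent $i\in[N]$ is a finite Markov decision process $(\mathcal S^i,\mathcal A^i,P^i,s^i_{init})$. Given the joint action, the agents move independently. Each state of an agent consists of a public part and a local part. We write $S_t$, $A_t$, $O_t$ and $L_t$ for the joint state, action, public part and local part, where $A_t$ leads from $S_{t-1}$ to $S_t$. A superscript restricts these to a set of agents.

A positional *action policy* $\pi_{act}$ maps joint states to distributions over joint actions. A positional *communication policy* $\pi_{comm}$ maps joint public states to distributions over *coalitions* $c\subseteq[N]$ of size $K$. We assume $1\le K<N$, where $K=1$ means that nobody communicates. The $r:=N-K$ agents not in $c$ are the *outsiders*. The *blocks* of $c$ are $c$ itself and the singletons of the outsiders.

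Under *imaginary play*, each agent maintains independently sampled copies of the other agents' local states. Each block evaluates $\pi_{act}$ on its own true state and the copies held by its least member, and executes its part of the resulting action. The *cost* of a pair of policies is

$$D:=\sum_t\Big(\sum_{o,c}\mathbb P(O_{t-1}=o)\,\pi_{comm}(o)(c)\sum_{B\text{ block of }c}H(A^B_tS^B_t\mid O_{t-1}=o,L^B_{t-1})-H(A_tS_t\mid S_{t-1})\Big),$$

computed under full communication.

We call a pair *decoupled* if the coalition is constant and the action of each block is a deterministic function of that block's current state. A decoupled pair has $D=0$, because the transition entropies of the blocks add up to the joint transition entropy. Imaginary play executes it without loss, since the copies never affect an executed action.

## 3 Problem Formulation

**Example 1.** Each of $N$ robots must pass $T$ times through one door. The times at which a robot can do so depend on its private tasks and on random delays. A central controller can assign times as this information arrives. Without communication, the robots could divide the times among themselves beforehand. A uniformly random division agrees with a given successful run with probability $N^{-NT}$. We will see that the robots can always retain an $e^{-O(NT)}$ fraction of the centralized success probability.

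**Definition 1.** A *navigation game of load $T$* is a cooperative Markov game with a finite horizon such that:

- Each state of an agent is either private or located in a *shared cell*. A *slot* is a pair of a shared cell and a time. An agent *claims* the slots it occupies.
- The state of an agent records the time and the slots that this agent has claimed so far.
- Each agent has its own set of *target* states at the horizon. Every run of the agent that ends in a target claims at most $T$ slots.

The team *succeeds* if every agent ends in a target and no slot is claimed by two agents.

Success is a reach-avoid objective. For the analysis and in the definition of $D$, runs continue to the horizon even after a collision. The second condition can always be met by enlarging the local states; it amounts to giving each agent a clock and a memory of its own visits. The horizon, the number of cells, the state spaces and the transition probabilities are arbitrary.

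Our lower bounds apply to more general behavior than imaginary play.

**Definition 2.** In a *$K$-protocol*, the agents have unlimited memory and shared randomness. At each step, a coalition of size $K$ is chosen from the public history and the shared randomness. Its members pool everything they know. Every agent then acts on its knowledge, which includes its own history and the public history.

Let $v_K$ be the supremum of the success probabilities of $K$-protocols. Every decoupled pair is a $K$-protocol.

**Problem 1.** Determine the *price of the restriction*
$$\Gamma(N,K,T):=\sup\ \ln(v^*/v_K),$$
where the supremum ranges over navigation games with $N$ agents, load $T$ and $v^*>0$.

## 4 Policy Synthesis

We first remove all communication from a team that competes for a bounded number of resources. We then apply this to the outsiders. The proofs are in Appendix A.

### 4.1 Removing Communication at a Constant Cost per Resource

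In this subsection, policies may be randomized and history-dependent. A *local policy* of a set of agents uses only the joint history of that set. The first lemma is where independence of the transitions enters.

**Lemma 1.** *Partition a team into sets $B_1,\dots,B_q$, and let $X_j$ be a function of the run of $B_j$. Let $Q$ be the law of $X=(X_1,\dots,X_q)$ under some joint policy, and let $\mathrm{KL}(\nu\|Q)<\infty$. Then the sets $B_j$ have local policies under which the $X_j$ have laws $Q_j$ satisfying*
$$\sum_j\mathrm{KL}(\nu_{X_j}\|Q_j)\le\mathrm{KL}(\nu\|Q).$$
*In particular, let $E_j$ be an event about the run of $B_j$. If a joint policy achieves $\bigcap_jE_j$ with probability $v$, then independent local policies achieve it with probability at least $v$.*

For sets $Y_1,\dots,Y_r$ and $B\subseteq[r]$, write $Z_B:=\bigcup_{i\in B}Y_i$. A *hierarchy* on $G\subseteq[r]$ is a finite binary tree of possibly empty sets. Its root is $G$, every inner node is the disjoint union of its two children, and every leaf has at most one element.

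**Lemma 2.** *Let $Y_1,\dots,Y_r$ be random pairwise disjoint subsets of $[n]$, with any joint distribution. There are a partition $[r]=G_0\cup G_1$, hierarchies $\mathcal T_b$ on $G_b$, and functions $W_b$ of $(Y_1,\dots,Y_r)$, for $b\in\{0,1\}$, such that $\kappa_0+\kappa_1\le14n$, where*
$$\kappa_b:=H(W_b)+\sum_{\{B,B'\}\text{ siblings in }\mathcal T_b}I(Z_B;Z_{B'}\mid W_b).$$

The bound does not depend on $r$. Consider the level of a random hierarchy that has about $2^k$ groups. Without conditioning, the entropy bound on its contribution is of order $kn$. Revealing the unions of about $2^{k/2}$ other groups of the same size reduces this to $O(k2^{-k/2}n)$. The revealed information also has entropy $O(k2^{-k/2}n)$, and both quantities are summable over $k$.

**Proposition 1.** *Suppose that the run of each agent $i\in[r]$ determines an outcome $Y_i$, which is either a subset of $[n]$ or the failure symbol $\bot$. Let $E$ be the event that no outcome is $\bot$ and the outcomes are pairwise disjoint. If a joint policy achieves $E$ with probability $v$, then independent local policies of the individual agents achieve $E$ with probability at least $ve^{-15n}$.*

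### 4.2 Policies with Zero Cost

To apply Proposition 1, we divide the slots at random between the coalition and the outsiders. We then hash the outsiders' slots into $rT$ buckets, which removes the dependence on the size of the environment.

**Theorem 1.** *For every navigation game of load $T$ and every coalition $c$ of size $K=N-r$, there is a decoupled pair of positional policies with coalition $c$, and hence with cost zero, whose success probability is at least*
$$v^*\Big(\frac{r}{e^{17}N}\Big)^{rT}.$$
*For $K=1$, this is at least $v^*e^{-17NT}$.*

## 5 Worst-Case Scenarios

We give three families of games. The first two show that no protocol improves the order of the exponent in Theorem 1. The third shows what is lost by requiring an optimal action policy. The proofs are in Appendix B.

All three are *booking games*, in which only the time is public. In the first step, each agent makes a private random draw that determines a *menu* of $T$-element sets of slots. In the second step, it commits to a set from its menu. Afterwards it has no choices: it occupies exactly those slots and reaches its target. An agent with an empty menu misses its target. Any finite collection of slots can be realized as different times at a single shared cell.

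### Scenario #1 with Leaders and Followers

Partition the agents into groups of size two or three, each with one leader. A group of size $g$ has its own slots, indexed by $[T]\times[g]$. A word $a\in[g]^T$ represents the set $\{(t,a(t)):t\in[T]\}$. The leader's menu consists of one uniformly random word. The other members of the group may choose any word.

**Proposition 2.** *In Scenario #1, $v^*=1$ and $v_K\le e^{-rT/8}$.*

### Scenario #2 with a Crowded Door

There are $(N+r)T$ slots. Let $\delta:=r/(N+r)$ and $\ell:=\lceil8\ln(e/\delta)\rceil$. Each agent has $T$ jobs, and each job draws $\ell$ candidate slots independently and uniformly. An agent's menu consists of the sets obtained by choosing distinct candidates for its jobs.

**Proposition 3.** *In Scenario #2, $v^*\ge N/(N+r)$ and*
$$v_K\le\Big(\frac{18r}{N}\ln\frac{eN}{r}\Big)^{rT}.$$

**Result.** Theorem 1 and Propositions 2 and 3 answer Problem 1 up to a constant factor. For the lower bound we use $N/(N+r)\ge1/2$ and $\ln18+\ln2<4$.

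**Theorem 2.** *For all $1\le K<N$ and $T\ge1$, with $r=N-K$,*
$$\max\Big\{\frac18,\ \ln\frac Nr-\ln\ln\frac{eN}r-4\Big\}\ \le\ \frac{\Gamma(N,K,T)}{rT}\ \le\ \ln\frac Nr+17.$$
*Hence $\Gamma=\Theta(rT\ln(eN/r))$ with absolute constants, and $\Gamma=(1+o(1))rT\ln(N/r)$ as $N/r\to\infty$.*

### Scenario #3 with Rigid Schedules

Take $N$ shared cells and $T$ consecutive times. A *schedule* is a tuple $a=(a_1,\dots,a_N)$ of words in $[N]^T$ such that $a_1(t),\dots,a_N(t)$ are distinct for every $t$. We need many schedules that cannot be mixed. The next lemma follows from the argument of [Coppersmith and Winograd, 1990], in the higher-order form developed in [Vrana and Christandl, 2015; Christandl et al., 2019]. We include a proof for completeness.

**Lemma 3.** *For fixed $N\ge2$ and $T\to\infty$, there are $m=N^{T-o(T)}$ schedules $a^1,\dots,a^m$ such that $(a_1^{z_1},\dots,a_N^{z_N})$ is a schedule only if $z_1=\dots=z_N$.*

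In the game, agent $1$ draws $z\in[m]$ uniformly and must follow $a_1^z$. Every other agent $i$ chooses some $z_i\in[m]$ and follows $a_i^{z_i}$.

**Theorem 3.** *Fix $1\le K<N$ and let $T\to\infty$. In Scenario #3, $v^*=1$. Every pair of positional policies whose action policy is optimal under full communication has cost*
$$D=r\ln m=(1-o(1))\,rT\ln N,$$
*and succeeds under imaginary play with probability exactly $m^{-r}$.*

**Result.** The synthesis problem of [Soudijani and Dimitrova, 2025] admits only such pairs. Its solutions can therefore lose $(1-o(1))rT\ln N$ in the exponent, whichever cost function or solver selects them. For $K\le N/2$, the zero-cost pairs of Theorem 1 lose at most $18rT$ in every navigation game.

## 6 Discussions and Future Work

**Limitations and Extensions.** Theorem 1 is an existence result, and we do not claim an efficient algorithm. Its constant is not optimized. Assigning every slot to a uniformly random agent, with the coalition pooling its slots, already gives $v^*(K^K/N^N)^T\ge v^*(eN)^{-rT}$ by Lemma 1. This simpler bound is better for $r<e^{16}$, so the improvement in Theorem 1 and the separation in Theorem 3 are asymptotic. Theorem 2 describes the worst case, and particular environments may lose much less.

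**Sharper Bounds.** We leave open the best constant per visit when there is no communication. Our examples with $v^*$ exactly $1$ give the lower bound $\Omega(rT)$ against all protocols, while the logarithmic factor uses $v^*\ge1-r/N$. It would be interesting to determine the price under the promise $v^*=1$, already for $T=1$.

## A Proofs from Section 4

### Proof of Lemma 1

Let $\mathbb P$ be the law of the joint run under the given policy. Extend $\nu$ to runs by drawing $X$ from $\nu$ and then the run from $\mathbb P(\cdot\mid X)$. The divergence of this extension from $\mathbb P$ equals $\mathrm{KL}(\nu\|Q)$. All expectations and entropies below refer to the extension.

Let $R_t$ be the joint run up to $S_t$, and let a superscript $j$ denote restriction to $B_j$. Write $P^j$ for the transition function of $B_j$, and put
$$e_t^j:=\mathbb E\big[-\ln P^j(S^j_{t-1},A^j_t)(S^j_t)\big].$$
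Apply the chain rule and drop the nonnegative terms for the actions. Since the joint transition function is the product of the $P^j$,
$$\mathrm{KL}(\nu\|Q)\ge\sum_t\Big(\sum_je_t^j-H(S_t\mid R_{t-1},A_t)\Big)\ge\sum_j\sum_t\Big(e^j_t-H(S^j_t\mid R^j_{t-1},A^j_t)\Big).\tag{4}$$
The second inequality uses subadditivity of entropy and the fact that conditioning does not increase it.

Let $B_j$ choose its actions according to $\nu(A^j_t\mid R^j_{t-1})$, and arbitrarily on histories of probability zero. Expand the divergence of the $\nu$-law of the run of $B_j$ from its law under this local policy. The action terms vanish, and the transition terms form the $j$-th summand on the right of (4). Data processing under $X_j$ proves the first claim.

For the second claim we may assume $v>0$. Let $X_j$ be the indicator of $E_j$, and let $\nu$ be the point mass at $(1,\dots,1)$. The first claim then gives $\prod_jQ_j(1)\ge v$. ∎

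### Proof of Lemma 2

Give each $i\in[r]$ a uniform mark $\omega_i\in[0,1)$, independently of the other marks and of $Y$. For an interval $J$, let $Z_J$ be the union of the $Y_i$ with $\omega_i\in J$. Entropies are computed over $Y$ with all auxiliary random choices fixed, and $\mathbb E$ averages over these choices.

An element of $[n]$ lies in at most one $Y_i$, so it lies in $Z_J$ with overall probability at most $|J|$. Subadditivity and concavity of entropy give
$$\mathbb E\,H(Z_J)\le n\,h(|J|)\qquad\text{for }|J|\le1/2.\tag{5}$$

Let $G_0$ and $G_1$ consist of the indices with marks in $[0,1/2)$ and $[1/2,1)$, respectively. The marks are almost surely distinct, so finitely many rounds of halving the intervals produce hierarchies $\mathcal T_0$ and $\mathcal T_1$. We construct $W_0$ with $\mathbb E\kappa_0\le7n$. The construction of $W_1$ is symmetric, and some realization then satisfies $\kappa_0+\kappa_1\le14n$.

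*The revealed information.* For $k\ge2$, let $q_k:=2^{\lfloor k/2\rfloor-1}$. We have
$$\sum_{k\ge2}(q_k-1)2^{-k}=\tfrac34-\tfrac12<\tfrac12.$$
We can therefore fix intervals $J_{k,1},\dots,J_{k,q_k-1}\subseteq[1/2,1)$ of length $2^{-k}$, pairwise disjoint over all $k$ and all indices. Independently for each $k$, choose $s_k$ uniformly from $\{0,\dots,q_k-1\}$. Define
$$W_0:=\big(Z_{J_{k,j}}:k\ge2,\ 1\le j\le s_k\big).$$
With the auxiliary choices fixed, $W_0$ is a function of $Y$ and has finite range. By (5),
$$\mathbb E\,H(W_0)\le n\sum_{k\ge2}\frac{q_k}2\,h(2^{-k}).\tag{6}$$

*One pair of siblings.* Let $J,J'\subseteq[0,1/2)$ be sibling dyadic intervals of length $2^{-k}$. Fix all $s_{k'}$ with $k'\ne k$, and let $U$ be the part of $W_0$ that belongs to those levels. Put $J_{k,q_k}:=J'$ and define
$$f(s):=\mathbb E_\omega\,H\big(Z_J\mid U,Z_{J_{k,1}},\dots,Z_{J_{k,s}}\big),\qquad0\le s\le q_k.$$

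For $s<q_k$, consider the map of $[0,1)$ that exchanges $J'$ and $J_{k,s+1}$ by translation and fixes all other points. For $s=q_k-1$ it is the identity. Applying it to all marks preserves their joint distribution. It does not change which marks lie in $J$, in $J_{k,1},\dots,J_{k,s}$, or in any interval used by $U$. Hence
$$\mathbb E_\omega\,I\big(Z_J;Z_{J'}\mid U,Z_{J_{k,1}},\dots,Z_{J_{k,s}}\big)=f(s)-f(s+1).$$
The average over $s=s_k$ telescopes. By (5) and $f(q_k)\ge0$,
$$\mathbb E\,I(Z_J;Z_{J'}\mid W_0)\le n\,h(2^{-k})/q_k.\tag{7}$$

*Summing over the levels.* The interval $[0,1/2)$ contains $2^{k-2}$ sibling pairs of length $2^{-k}$. Checking even and odd $k$ gives $q_k/2+2^{k-2}/q_k\le2^{k/2}$. From (6) and (7),
$$\mathbb E\kappa_0\le n\sum_{k\ge2}2^{k/2}h(2^{-k})\le n\sum_{k\ge2}2^{-k/2}(1+k\ln2)<(1.71+5.23)\,n<7n.\qquad∎$$

### Proof of Proposition 1

Assume $v>0$. Let $Q$ be the law of $Y$ under the joint policy, and let $\nu:=Q(\cdot\mid E)$. By (3), $\mathrm{KL}(\nu\|Q)=\ln(1/v)$. Apply Lemma 2 to $\nu$ to obtain $G_b$, $\mathcal T_b$, $W_b$ and $\kappa_b$.

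By Lemma 1, the sets $G_0$ and $G_1$ have local policies under which $Y_{G_b}:=(Y_i)_{i\in G_b}$ has a law $Q_b$ with
$$\lambda_0+\lambda_1\le\ln(1/v),\qquad\text{where }\lambda_b:=\mathrm{KL}(\nu_{Y_{G_b}}\|Q_b).\tag{8}$$

*Policies for single agents.* Fix $b$. For each value $w$ of $W_b$, apply Lemma 1 to the team $G_b$, partitioned into single agents, and the distribution $\nu_{Y_{G_b}|w}$. This gives local policies $\sigma_i^w$ with outcome laws $Q_i^w$. Averaging over $w$ and using (2),
$$\sum_{i\in G_b}\sum_w\nu(w)\,\mathrm{KL}(\nu_{Y_i|w}\|Q^w_i)\le\lambda_b+I(Y_{G_b};W_b)\le\lambda_b+H(W_b).\tag{9}$$

*Merging along the hierarchy.* Define $y\oplus y':=y\cup y'$ if $y$ and $y'$ are disjoint sets, and $y\oplus y':=\bot$ otherwise. This operation is associative and commutative. For $B\subseteq G_b$, let $Q^w_B$ be the law of $\bigoplus_{i\in B}Y_i$ when the agents follow the policies $\sigma_i^w$ independently. Put
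$$d(B):=\sum_w\nu(w)\,\mathrm{KL}(\nu_{Z_B|w}\|Q^w_B).$$

Let $B$ and $B'$ be disjoint. The map $\oplus$ sends $\nu_{Z_B,Z_{B'}|w}$ to $\nu_{Z_{B\cup B'}|w}$, and it sends $Q^w_B\otimes Q^w_{B'}$ to $Q^w_{B\cup B'}$. Data processing and (1) give
$$d(B\cup B')\le d(B)+d(B')+I(Z_B;Z_{B'}\mid W_b).$$
Apply this at every inner node of $\mathcal T_b$. We have $d(\emptyset)=0$, and (9) bounds the sum over the singleton leaves. Thus $d(G_b)\le\lambda_b+\kappa_b$. By joint convexity, the mixture $\bar Q_b:=\sum_w\nu(w)Q^w_{G_b}$ satisfies
$$\mathrm{KL}(\nu_{Z_{G_b}}\|\bar Q_b)\le\lambda_b+\kappa_b.\tag{10}$$

*Joining the halves.* We have $I(Z_{G_0};Z_{G_1})\le n\ln2$. By (1), (8), (10) and Lemma 2,
$$\mathrm{KL}(\nu_{Z_{G_0},Z_{G_1}}\|\bar Q_0\otimes\bar Q_1)\le\ln(1/v)+15n.$$
Under $\nu$, the variables $Z_{G_0}$ and $Z_{G_1}$ are disjoint sets. By (3), this event has probability at least $ve^{-15n}$ under $\bar Q_0\otimes\bar Q_1$.

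That probability is the probability of $E$ when $w_0$ and $w_1$ are drawn independently from the laws of $W_0$ and $W_1$, and each $i\in G_b$ follows $\sigma_i^{w_b}$. Some fixed pair $(w_0,w_1)$ attains at least the average. ∎

### Proof of Theorem 1

Let $n:=rT$. Independently color each slot red with probability $r/N$, and blue otherwise. Give each red slot an independent uniform bucket in $[n]$.

For an outsider $i$, let $Y_i$ be the set of buckets of its claimed slots if it reaches a target and claims only red slots. Otherwise let $Y_i:=\bot$. Let $E$ be the event of Proposition 1 for these outcomes. Let $E_c$ be the event that the members of $c$ reach targets, claim only blue slots, and do not collide with each other. On $E\cap E_c$, the team succeeds.

Fix a successful run. Its claimed slots are distinct, with at most $rT$ belonging to outsiders and at most $KT$ to the coalition. At most $n$ red slots receive distinct buckets with probability at least $n!/n^n\ge e^{-n}$. Over the colors and buckets, the run therefore lies in $E\cap E_c$ with probability at least
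$$\Big(\frac rN\Big)^{rT}\Big(\frac KN\Big)^{KT}e^{-rT}\ge\Big(\frac r{e^2N}\Big)^{rT},$$
where we used $(K/N)^K=(1+r/K)^{-K}\ge e^{-r}$.

We can thus fix colors and buckets for which an optimal joint policy achieves $E\cap E_c$ with probability at least $v^*(r/(e^2N))^{rT}$. By Lemma 1, a local policy of $c$ and an independent local policy of the set of outsiders do at least as well. Proposition 1 replaces the latter by policies of the individual outsiders, losing a factor of at most $e^{15rT}$. This gives the stated probability.

It remains to make the policies positional. Fix the policies of all blocks but one. Final states record the claimed slots, so the success probability is the expectation of a function of the remaining block's final state. States also record the time, so backward induction gives a deterministic positional policy of this block that maximizes the expectation. Replacing the policy of each block in turn never lowers the success probability, and yields a decoupled pair.

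For $K=1$, we have $(r/N)^r\ge1/e$, so the bound is at least $v^*e^{-17(N-1)T-T}\ge v^*e^{-17NT}$. ∎

## B Proofs from Section 5

Consider a $K$-protocol in a booking game, and fix all of its random choices, which are independent of the agents' draws. Before the draws, no agent has private information. The coalition of the second step is then a fixed set $c$. Its commitments are a function of its members' draws, and each outsider's commitment is a function of its own draw. To bound $v_K$, it suffices to consider protocols of this form.

### Proof of Proposition 2

Under full communication, the followers take the slots left by their leader, so $v^*=1$.

At least $r/3$ groups contain an outsider. A uniform word avoids a fixed word in all $T$ positions with probability $(1-1/g)^T\le(2/3)^T$.

If such a group has its leader in $c$, then one of its followers is an outsider, and this follower chooses a fixed word. The leader must avoid that word. These events are independent across groups and are determined by the draws of $c$.

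Now condition on the draws of $c$, which fixes the words of all followers. The leaders outside $c$ still have independent uniform words, and each must avoid the word of one of its followers. Multiplying over all groups that contain an outsider gives
$$v_K\le(2/3)^{rT/3}\le e^{-rT/8}.\qquad∎$$

### Proof of Proposition 3

Let $n:=(N+r)T$ be the number of slots, and let $\Lambda:=\ln(e/\delta)\ge1$. Then $8\Lambda\le\ell\le9\Lambda$.

*Full communication.* We first show that
$$h(x)\le3\Lambda\,x\ln(1/x)\qquad\text{for }0<x\le1-\delta.\tag{11}$$
For $x\le1/2$, we have $(1-x)\ln\frac1{1-x}\le x\le2x\ln\frac1x$. For $x>1/2$, we have $\ln\frac1{1-x}\le\Lambda$ and $1-x\le\ln\frac1x\le2x\ln\frac1x$. In both cases, adding $x\ln\frac1x$ gives (11).

The team can succeed whenever all jobs can be given distinct candidates. If this is impossible, Hall's theorem gives some $k\in[NT]$ and $k$ jobs whose candidates all lie in a set of $k$ slots. For a given $k$, put $x=k/n\le1-\delta$. By (11), the probability of this event is at most
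$$\binom nk^2x^{\ell k}\le\exp\big(2nh(x)-\ell k\ln\tfrac1x\big)\le\exp\big(-2\Lambda k\ln\tfrac nk\big)\le(\delta/e)^{\min(k,\,n-k)}.$$
The last step uses $k\ln(n/k)\ge k(n-k)/n\ge\min(k,n-k)/2$. Since $\delta\le1/2$, the sum over $k$ is at most $2\delta/(e-\delta)\le\delta$. Hence $v^*\ge1-\delta=N/(N+r)$.

*Restricted communication.* Condition on the draws of $c$. Success requires the coalition to claim $KT$ distinct slots, which leaves a fixed set of $2rT$ slots. Each of the outsiders' $rT$ jobs must have a candidate in this set. These events are independent, and each has probability at most $2\ell\delta\le18\delta\ln(e/\delta)$. The claim follows because $\delta\le r/N$ and $x\ln(e/x)$ increases on $(0,1]$. ∎

### Proof of Lemma 3

For $N=2$, take all $2^T$ schedules. Let $N\ge3$ and $\gamma:=((N-1)!)^{1/(N-2)}$. The geometric mean of $2,\dots,k$ increases with $k$, so $k!\le\gamma^{k-1}$ for $1\le k\le N-1$. Choose a prime $p$ with $2N^N\gamma^T\le p\le8N^N\gamma^T$.

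*A set without nontrivial averages.* We use the construction of [Behrend, 1946]. Let $d:=\lceil\sqrt{\ln p}\,\rceil$ and $b:=\lfloor p^{1/d}/N\rfloor$. At least $b^d/(db^2)=p^{1-o(1)}$ vectors in $\{0,\dots,b-1\}^d$ have the same Euclidean norm. Reading them as integers in base $Nb$ gives a set $F\subseteq\mathbb F_p$.

A sum of $N-1$ such integers has no carries and is less than $p$. By strict convexity of the Euclidean ball, the equation $x_1+\dots+x_{N-1}=(N-1)x_N$ therefore has only constant solutions in $F$.

*Hashing.* Choose $w(t,j)$ for $(t,j)\in[T]\times[N]$, and $u_1,\dots,u_{N-1}$, independently and uniformly in $\mathbb F_p$. For a word $y$, put $w(y):=\sum_tw(t,y(t))$. Define
$$g_i(y):=u_i+w(y)\quad(i<N),\qquad g_N(y):=\frac{\sum_{i<N}u_i+\sum_{t,j}w(t,j)-w(y)}{N-1}.$$
A schedule $a$ *survives* if $g_i(a_i)\in F$ for all $i$. Every schedule satisfies $\sum_{i<N}g_i(a_i)=(N-1)g_N(a_N)$. It thus survives exactly when its first $N-1$ hash values equal one element of $F$, and then the last hash value equals it too. For every fixed $w$, this has probability $|F|/p^{N-1}$. In particular, $w$ remains uniform given that $a$ survives.

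*Conflicts.* Two distinct schedules $a,a'$ *conflict* if $a_i=a'_i$ for some $i$. If both survive, their common hash values agree, so $w(a_i)=w(a'_i)$ for all $i$.

Form a graph on $[N]$ by joining $i$ and $i'$ whenever $a_i(t)=a'_{i'}(t)$ for some $t$. The coefficient matrix of the equations $w(a_i)=w(a'_i)$ is a signed incidence matrix of this graph, possibly with repeated or zero columns. Its rank $\rho$ is $N$ minus the number of components, and $\rho\ge1$ because $a\ne a'$. Given that $a$ survives, $a'$ therefore survives with probability at most $p^{-\rho}$.

The agent with the common word forms a component by itself, so all components have size at most $N-1$. At every time, $a'$ permutes the cells used by $a$ within each component. For fixed $a$ and a fixed partition into components of sizes $k_j$, there are thus at most $\prod_j(k_j!)^T\le\gamma^{\rho T}$ choices of $a'$. There are at most $N^N$ partitions, and $(\gamma^T/p)^\rho\le1/(2N^N)$. Given that $a$ survives, the expected number of surviving schedules that conflict with it is at most $1/2$.

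*Conclusion.* Keep the surviving schedules that conflict with no other survivor. Since $p^{N-2}=O_N\big(((N-1)!)^T\big)$, their expected number is at least
$$\frac{(N!)^T|F|}{2p^{N-1}}=N^{T-o(T)}.$$
Fix hash functions that attain this number. The number kept is also at most $N^T$, because the kept schedules have distinct first words.

If $(a_1^{z_1},\dots,a_N^{z_N})$ is a schedule, then it survives, and it shares its $i$-th word with $a^{z_i}$. It must therefore equal $a^{z_i}$ for every $i$, so all $z_i$ coincide. ∎

### Proof of Theorem 3

By Lemma 3, the team succeeds exactly when every agent $i\ne1$ chooses $z_i=z$. Hence $v^*=1$. Every value of $z$ has positive probability, so an optimal action policy makes this choice in every joint state that can follow the first step.

In all steps but the second, each agent has a single action. These steps contribute nothing to $D$, by independence of the transitions. In the second step, the joint action and the next state are determined by the joint state, so the subtracted entropy is zero. Whichever coalition is chosen, there are $r+1$ blocks. The block that contains agent $1$ knows $z$ and contributes zero. Each of the other $r$ blocks has a fixed current state and an action that is uniform over $m$ values, and it contributes $\ln m$. Thus $D=r\ln m$.

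Under imaginary play, each of these $r$ blocks acts on the copy of $z$ sampled by its least member. These copies are uniform, and they are independent of each other, of $z$, and of the coalition. The team succeeds exactly when all of them equal $z$, which has probability $m^{-r}$. ∎
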